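\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\ii}{\mathrm i}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}

\title{Tight quantum query bounds for Hurwitz stability testing\\ with a known margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
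The linear system $\dot x=Ax$ is asymptotically stable exactly when $A$ is Hurwitz. We determine the number of quantum queries needed to test this property, given an exact normalized block-encoding of $A\in\C^{n\times n}$ and a margin $0<\nu\le\omega_A$, where $\omega_A=\min_{t\in\R}\sigma_{\min}(A-\ii tI)$. Fitzsimmons, Serry, Kumari and Liu placed this number between $\Omega(\sqrt n/\nu)$ and $O(\sqrt n\,\nu^{-2}\log(\sqrt n/\nu))$ at constant error, and asked whether non-normal matrices require the second factor of $1/\nu$. We show that they do not: the complexity is $\Theta(\sqrt n/\nu)$, with no logarithmic factor. For failure probability $\delta\le1/3$ and $\nu\le1/2$, it is
\[
\Theta\Bigl(\nu^{-1}\bigl(\sqrt{n\log(1/\delta)}+\log(1/\delta)\bigr)\Bigr).
\]
The main step uses $O(1/\nu)$ queries to block-encode an $n\times n$ Hermitian matrix that has a constant gap around zero and as many positive eigenvalues as $A$ has unstable ones.

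Under the same promise, with $\nu\le1/2$, this also gives tight bounded-error bounds for threshold tests on the number of unstable eigenvalues. If $\omega_A>0$ but no margin is supplied, stability can be decided, with probability at least $2/3$, within $O(\sqrt n\,\omega_A^{-1}\log\log(1/\omega_A))$ queries.
\end{abstract}

\section{Introduction}

Is stability harder to test when the modes of a system are far from orthogonal? The system
\begin{equation}
\dot x=Ax
\end{equation}
is asymptotically stable when $A$ is \emph{Hurwitz}, meaning that all its eigenvalues have negative real part. If $A$ is normal, this is a property of the Hermitian matrix $A+A^\dagger$. Closed-loop matrices, observer error dynamics and Jacobians at equilibria are generally not normal. Their trajectories may grow considerably before they decay, and their eigenvalues may move far under a small perturbation. The appropriate margin for such matrices is the imaginary-axis distance
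\[
\omega_A:=\min_{t\in\R}\sigma_{\min}(A-\ii tI),
\]
which for Hurwitz $A$ is the complex stability radius \cite{HP}.

Fitzsimmons, Serry, Kumari and Liu \cite{FSKL} studied the stability decision when $A$ is given by a block-encoding and a bound $\nu\le\omega_A$ is supplied. They proved that $\Omega(\sqrt n/\nu)$ queries are necessary and came within a factor $\log n$ of this for normal matrices. For general matrices their algorithm is quadratic in $1/\nu$, and their main open question is the following.
\begin{quote}
\emph{Does non-normality force a second factor of $1/\nu$ in the query complexity of Hurwitz testing?}
\end{quote}
We prove that it does not. In the worst case, arbitrary matrices cost only a constant factor more than real diagonal matrices with the same dimension and margin.

\subsection{Main results, algorithmic strategy, and scope}

Throughout, the oracle $U_A$ is an exact block-encoding of $A$ with normalization one, so $\norm A\le1$. Write $n_+(A)$ and $n_-(A)$ for the numbers of eigenvalues in the open right and left half-planes, with algebraic multiplicity.

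Given $0<\nu\le\omega_A$ and $\delta\in(0,1/3]$, Theorem~\ref{thm:main} decides whether $A$ is Hurwitz, with failure probability at most $\delta$, using
\begin{equation}\label{eq:main}
O\left(\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\nu}\right)
\end{equation}
queries. The corresponding bound in \cite[Theorem~4]{FSKL} is $O(\sqrt n\,\nu^{-2}\log(\sqrt n/\nu)\log(1/\delta))$. Theorem~\ref{thm:lower} shows that \eqref{eq:main} is optimal jointly in $n$, $\nu$ and $\delta$ when $\nu\le1/2$. Table~\ref{tab} lists these results and two extensions.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Upper bound in \cite{FSKL} & This paper & Statement\\
\midrule
Normal $A$ & $O\bigl(\frac{\sqrt n}{\nu}\log n\bigr)$ & $\Theta\bigl(\frac{\sqrt n}{\nu}\bigr)$ & Theorem~\ref{thm:main}\\
General $A$ & $O\bigl(\frac{\sqrt n}{\nu^2}\log\frac{\sqrt n}{\nu}\bigr)$ & $\Theta\bigl(\frac{\sqrt n}{\nu}\bigr)$ & Theorem~\ref{thm:main}\\
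General $A$, error $\delta$ & $O\bigl(\frac{\sqrt n}{\nu^2}\log\frac{\sqrt n}{\nu}\log\frac1\delta\bigr)$ & $\Theta\Bigl(\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\nu}\Bigr)$ & Theorem~\ref{thm:main}\\
$n_+(A)\le k$ or $n_+(A)\ge l$ & -- & $\Theta\Bigl(\frac{\sqrt{l(n-k)}}{(l-k)\nu}\Bigr)$ & Theorem~\ref{thm:count}\\
No margin supplied & -- & $O\bigl(\frac{\sqrt n}{\omega_A}\log\log\frac1{\omega_A}\bigr)$ & Corollary~\ref{cor:unknown}\\
\bottomrule
\end{tabular}
\caption{Queries to $U_A$. The first four rows assume a known $\nu\le\min\{\omega_A,1/2\}$. The error is $1/3$, except in the third row, where $\delta\le1/3$. In the fourth row $0\le k<l\le n$. The last row assumes $\omega_A>0$, and its query bound holds with probability at least $2/3$.}
\label{tab}
\end{table}

The algorithm of \cite{FSKL} encodes the spectral projector $\sign^+(A)$ onto the unstable subspace and tests whether it vanishes. Its second factor of $1/\nu$ is the normalization of that encoding. This is largely unavoidable for such an encoding, since at fixed $n$ the norm of the projector can have order $\omega_A^{-(n-1)/n}$ \cite[Theorem~6]{FSKL}.

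We work with decaying trajectories. Those of $A$ form a space of dimension $n_-(A)$, and those of $-A^\dagger$ form a space of dimension $n_+(A)$. In the doubled system $A\oplus(-A^\dagger)$ the two spaces are orthogonal, one qubit distinguishes them, and their sum has dimension $n$. To reach this sum, we follow the decaying trajectories of
\begin{equation}\label{eq:path}
H_s(A):=\begin{pmatrix}(1-s)A&-sI\\-sI&-(1-s)A^\dagger\end{pmatrix}
\end{equation}
from $s=1$, where they do not depend on $A$, to $s=0$. The margin of $H_s(A)$ is $\Omega(s+\nu)$, and as a result the entire path costs $O(1/\nu)$ queries. Pulling the distinguishing qubit back along the path gives an $n\times n$ Hermitian matrix $F$ with $|F|\succeq I/4$ and $n_+(F)=n_+(A)$ (Theorem~\ref{thm:reduction}). This reduction is our main contribution. A search over the eigenvalues of $F$ completes the test.

All bounds concern queries. We do not estimate gate counts or optimize constants.

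Section~\ref{sec:model} fixes the model and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:herm} treats gapped Hermitian matrices. Section~\ref{sec:general} gives the reduction and the main theorem. Section~\ref{sec:ext} covers counting and unknown margins, and Section~\ref{sec:concl} concludes.

\subsection{Related work}

\subsubsection{Quantum stability testing and spectral projectors}

We know of no upper bound in $n$ and $\nu$ alone that improves on \cite{FSKL} for general matrices. The non-Hermitian eigensolvers of \cite{ZZHY,LS} depend on the conditioning of an eigenvector or Jordan basis, which $\omega_A$ does not control \cite[Section~6.1]{FSKL}. Dalzell and Su \cite{DS} encode an oblique spectral projector with normalization close to its norm, under a spectral-set condition. Our algorithm needs no such condition, and its cost does not involve that norm.

\subsubsection{Query bounds for Hermitian and unitary inputs}

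Jeffery and Witteveen \cite{JW} removed the logarithmic overhead from extremal eigenphase estimation. Their result was proposed in \cite[Remark~1]{FSKL} as a route to $O(\sqrt n/\nu)$ for normal $A$. Somma and de Wolf \cite{SdW}, extending \cite{MdW}, proved a matching lower bound jointly in precision, overlap and error probability. Our Theorem~\ref{thm:lower} is a block-encoding counterpart of their bound, with a short direct proof. The dependence $\sqrt{n\log(1/\delta)}$ originates in the small-error search bounds of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}.

To compose subroutines without logarithmic losses we use transducer methods \cite{BJY}. Lemma~\ref{lem:sign} combines the purifier of Belovs and Jeffery \cite{BJ} with the weighting of reuse lengths in Chen, Gao, Wang and Zhou \cite{CGWZ}. We prove the form we need and claim no novelty for this tool.

\subsubsection{Half-line operators and eigenspace transport}

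Counting stable modes by the kernel of a half-line operator is a case of the index theory of block Toeplitz operators \cite{BS}, known in physics as bulk--edge correspondence \cite{AGU}. Our operator is an open-ended version of the cyclic matrix in \cite[Proposition~3]{FSKL}, and its singular-value bound is proved in the same way. The matrix \eqref{eq:path} is a Hamiltonian matrix of linear-quadratic control. Byers \cite{Byers} computes $\omega_A$ from the variant whose off-diagonal blocks have opposite signs. Hermitian matrices with the inertia of $A$ are classically obtained from Lyapunov equations \cite{OS}, but they need not be well conditioned.

Transport by successive projections is a standard technique \cite{ATS,BKS}. Lin and Tong \cite{LT} apply it to linear systems, and our spacing of the projections is a discrete form of the schedules of An and Lin \cite{AL}. The new element is the family of spaces being transported.

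\section{Problem formulation and access model}\label{sec:model}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $\N_0=\{0,1,\dots\}$. For Hermitian $K$, put $|K|=(K^2)^{1/2}$, and $\sign(K)=K|K|^{-1}$ when $K$ is invertible. Implied constants are absolute, and logarithms inside asymptotic bounds are taken to be at least one.

\begin{definition}[Block-encoding]
A unitary $U$ \emph{encodes} an operator $B$ if $(\bra0\otimes I)U(\ket0\otimes I)=B$, where $\ket0$ is the all-zero state of an ancilla register.
\end{definition}

The oracle $U_A$ is any unitary that encodes $A$ with a known number of ancilla qubits. As in \cite{FSKL}, a query is one use of $U_A$ or $U_A^\dagger$, possibly controlled.

\begin{problem}[Hurwitz decision with a known margin]\label{prob}
Given $U_A$ and a number $0<\nu\le\omega_A$, decide whether $n_+(A)=0$.
\end{problem}

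Necessarily $\nu\le1$. An encoding with normalization $\alpha$ and error $\epsilon<\nu$ reduces to this setting with margin $(\nu-\epsilon)/\alpha$ and the same value of $n_+$ \cite[Proposition~1]{FSKL}.

We use the usual arithmetic of encodings \cite[Lemmas~52 and~53]{GSLW}. Adjoints, products, direct sums, and combinations $\sum c_iB_i$ with $\sum|c_i|\le1$ are encoded exactly with $O(1)$ uses of each given encoding.

Some registers below are counters indexed by $\N_0$ or $\Z$. This is only a notational convenience. Every circuit that we actually run has finitely many gates, each changing the counters by a bounded amount, and $U_A$ does not act on counters. Counters started at zero therefore stay in a finite range independent of the oracle. Truncating them beyond that range changes neither output probabilities nor encoded $n\times n$ matrices.

\section{Lower complexity bounds}\label{sec:lower}

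At constant error, $\Omega(\sqrt n/\nu)$ queries are necessary for every $\nu\in(0,1]$ \cite[Theorem~1]{FSKL}. Here we add the dependence on $\delta$.

Fix $0<\nu\le1/2$ and let $\varphi=\arcsin\nu$, so that $\varphi\le\pi\nu/3\le\pi/6$. For $u\in\R^n$, put $\theta_j=(2u_j-1)\varphi$ and
\[
U(u)=\sum_{j=1}^n\begin{pmatrix}\sin\theta_j&\cos\theta_j\\\cos\theta_j&-\sin\theta_j\end{pmatrix}\otimes\ket j\bra j .
\]
This unitary encodes $A(u)=\diag(\sin\theta_j)$. For $x\in\{0,1\}^n$, the matrix $A(x)$ has margin $\nu$, and $n_+(A(x))$ is the Hamming weight of $x$.

\begin{lemma}\label{lem:poly}
Let $p(u)$ be the probability that a $Q$-query algorithm produces a given output on $U(u)$, and let $d=\lfloor1200Q\nu\rfloor$. There is a real polynomial $P$ of degree at most $d$ such that $P(0)=p(0)$ and
\[
|P(yx)-p(yx)|\le100^{-d-1}\qquad(x\in\{0,1\}^n,\ -1\le y\le1).
\]
\end{lemma}

\begin{proof}
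Take the degree-$d$ Taylor polynomial of $p$ at $0$. For fixed $x$, the function $p(yx)$ is a trigonometric polynomial in $2\varphi y$ of degree at most $2Q$, bounded by one. By Bernstein's inequality, its $k$th derivative in $y$ is at most $(4Q\varphi)^k$ in modulus. The remainder is therefore at most
\[
\frac{(4Q\varphi)^{d+1}}{(d+1)!}\le\left(\frac{12Q\nu}{d+1}\right)^{d+1}\le100^{-d-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\nu\le1/2$ and $0<\delta\le1/3$. Solving Problem~\ref{prob} with failure probability at most $\delta$ requires
\[
\Omega\Bigl(\nu^{-1}\bigl(\sqrt{n\log(1/\delta)}+\log(1/\delta)\bigr)\Bigr)
\]
queries, even for real diagonal $A$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:poly} to the output ``not Hurwitz''. It suffices to bound $d$ from below. We use Chebyshev's growth bound: a polynomial of degree at most $d$ that is bounded by one on $[-1,1]$ has modulus at most $(y+\sqrt{y^2-1})^d$ at $y\ge1$.

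Let $e_1=(1,0,\dots,0)$. For $y\in[-1,0]$, the matrix $A(ye_1)$ is Hurwitz with margin at least $\nu$, because $\theta_1\in[-\pi/2,-\varphi]$. Extrapolating from $[-1,0]$ to $y=1$ gives
\[
\tfrac23-\tfrac1{100}\le P(e_1)\le6^d(\delta+100^{-d-1})\le6^d\delta+\tfrac1{100}.
\]
Thus $6^d\delta\ge0.6$. It follows that $d\ge1$ and $10^{-d}\le\delta$. This proves $d=\Omega(\log(1/\delta))$, and shows that the error in Lemma~\ref{lem:poly} is at most $\delta/100$.

Put $t=\ln(100/\delta)$. If $t>n/2$, then $\sqrt{nt}=O(t)$ and we are done. Otherwise, let $x$ have independent entries equal to one with probability $\rho$, and set $f(\rho)=1-\mathbb E\,P(x)$. This polynomial has degree at most $d$, and $f(0)\ge2/3$. On $[t/n,1]$,
\[
|f(\rho)|\le\delta+(1-\rho)^n+\delta/100\le1.02\,\delta .
\]
Extrapolating to $\rho=0$ gives
\[
\frac23\le1.02\,\delta\left(\frac{1+\sqrt{t/n}}{1-\sqrt{t/n}}\right)^d\le1.02\,\delta\,e^{3d\sqrt{t/n}}.
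\]
Hence $3d\sqrt{t/n}\ge\ln(0.65/\delta)=\Omega(t)$, and $d=\Omega(\sqrt{nt})$.
\end{proof}

\section{Determining stability using the block-encoding of a gapped Hermitian matrix}\label{sec:herm}

We design circuits as though the sign of a gapped Hermitian operator could be applied exactly. These ideal gates are then removed in a single step.

\begin{definition}[Sign circuit]
A \emph{sign circuit} is a product
\[
C=V_m\sign(K_m)V_{m-1}\cdots V_1\sign(K_1)V_0,\qquad m\ge1.
\]
Each $V_t$ is a unitary query circuit. Each $K_t$ is a Hermitian operator, encoded by a query circuit, with $|K_t|\succeq g_tI$ on all admissible inputs for a known $g_t\in(0,1]$. The \emph{weight} of $C$ is $\Sigma=\sum_t1/g_t$. Its \emph{step cost} is the largest number of queries in any $V_t$ or in the encoding of any $K_t$.
\end{definition}

A controlled $\sign(K)$ equals $\sign(I\oplus K)$, so controlled sign gates are allowed. Taking the adjoint of a sign circuit preserves its weight, and weights add under products.

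\begin{lemma}[Removing sign gates; see the proof in Appendix~\ref{app:sign}]\label{lem:sign}
Let $C$ be a sign circuit of weight $\Sigma$ and step cost $q$, and let $0<\epsilon<1/2$. There is a unitary circuit $\widetilde C$ with
\[
O\left(q\Sigma+\frac{q\log(1/\epsilon)}{\min_tg_t}\right)
\]
queries such that $\norm{\widetilde C(\ket0\otimes\xi)-\ket0\otimes C\xi}\le\epsilon$ for every admissible input and every unit vector $\xi$. For constant $\epsilon$, the cost is $O(q\Sigma)$.
\end{lemma}

\begin{theorem}\label{thm:herm}
Let $U_F$ encode a Hermitian matrix $F\in\C^{n\times n}$ with $|F|\succeq I/4$.
\begin{enumerate}
\item For $0<\delta\le1/3$, one can decide whether $n_+(F)=0$, with failure probability at most $\delta$, using $O(\sqrt{n\log(1/\delta)}+\log(1/\delta))$ queries to $U_F$.
\item For integers $0\le k<l\le n$, one can distinguish $n_+(F)\le k$ from $n_+(F)\ge l$, with failure probability at most $1/3$, using $O(\sqrt{l(n-k)}/(l-k))$ queries to $U_F$.
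\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ket\phi=n^{-1/2}\sum_j\ket j\ket j$, and call the $+1$ eigenspace of $\sign(F)\otimes I$ good. The state $\ket\phi$ is good with probability exactly $n_+(F)/n$.

For item 1 we follow \cite{BCWZ}. Put $t=\lceil\log_2(2/\delta)\rceil$. For each $i=1,\dots,\min\{t,n\}$, run exact amplitude amplification tuned to probability $i/n$ \cite[Theorem~4]{BHMT}, and measure whether the result is good. If $1\le n_+(F)\le t$, one of these runs succeeds with certainty. Together they use $\sum_iO(\sqrt{n/i})=O(\sqrt{nt})$ sign gates.

If $t<n$, also make $t$ runs of amplitude amplification with unknown probability \cite[Theorem~3]{BHMT}. Cut each run off after $O(\sqrt{n/t})$ sign gates, so that it succeeds with probability at least $1/2$ whenever $n_+(F)>t$. Report $n_+(F)>0$ exactly when some run ends in a good state. The failure probability is at most $2^{-t}\le\delta/2$.

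With measurements deferred, this is a sign circuit of weight $O(\sqrt{nt})$ and step cost $O(1)$, with all gaps $1/4$. Apply Lemma~\ref{lem:sign} with $\epsilon=\delta/4$.

For item 2, let $\vartheta_i=\arcsin\sqrt{i/n}$. Then
\[
\vartheta_l-\vartheta_k\ge\sin(\vartheta_l-\vartheta_k)=\frac{l-k}{\sqrt{l(n-k)}+\sqrt{k(n-l)}}\ge\frac{l-k}{2\sqrt{l(n-k)}}=:\Delta .
\]
Phase estimation on the Grover iterate finds $\vartheta_{n_+(F)}$ within $\Delta/3$, with probability at least $8/\pi^2$, using $O(1/\Delta)$ sign gates \cite[Section~4]{BHMT}. Apply Lemma~\ref{lem:sign} with $\epsilon=1/100$.
\end{proof}

\section{Determining stability using the block-encoding of $A$}\label{sec:general}

We first express decaying trajectories as a kernel. For a square matrix $B$ with $\norm B\le1$, let $B_\pm=(I\pm B)/2$. On square-summable vector sequences $(\psi_k)_{k\ge0}$, define
\[
(L(B)\psi)_k=B_-\psi_{k+1}-B_+\psi_k .
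\]
The equation $L(B)\psi=0$ is the trapezoidal rule for $\dot x=Bx$ with step two. In terms of the shift $(S\psi)_k=\psi_{k+1}$,
\begin{equation}\label{eq:L}
L(B)=\tfrac12(S-I)\otimes I-\tfrac12(S+I)\otimes B .
\end{equation}
Let $\Pi(B)$ be the orthogonal projector onto $\ker L(B)$. Let $\widehat L(B)$ be the operator given by the same formula on sequences indexed by $\Z$. We regard one-sided sequences as two-sided sequences that vanish for $k<0$.

\begin{lemma}\label{lem:half}
Suppose that $\norm B\le1$ and $\omega_B>0$, and put $g=\omega_B/\sqrt5$.
\begin{enumerate}
\item $\widehat L(B)$ is invertible, and $\norm{\widehat L(B)^{-1}}\le1/g$.
\item $L(B)L(B)^\dagger\succeq g^2I$, and $\norm{(I-\Pi(B))\psi}\le\norm{L(B)\psi}/g$ for all $\psi$.
\item $\ker L(B)$ has dimension $n_-(B)$, and its elements decay exponentially.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the Fourier transform $\hat\psi(\theta)=\sum_k\psi_ke^{-\ii k\theta}$, the operator $\widehat L(B)$ is multiplication by
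\begin{equation}\label{eq:symbol}
D(\theta)=e^{\ii\theta}B_--B_+=e^{\ii\theta/2}\bigl(\ii\sin(\theta/2)I-\cos(\theta/2)B\bigr).
\end{equation}
If $|\cos(\theta/2)|\ge1/\sqrt5$, then $\sigma_{\min}(D(\theta))\ge|\cos(\theta/2)|\,\omega_B\ge g$. Otherwise, $\sigma_{\min}(D(\theta))\ge|\sin(\theta/2)|-|\cos(\theta/2)|\ge1/\sqrt5\ge g$. This proves item 1.

The rows $k\ge0$ of $\widehat L(B)$ involve only columns $k\ge0$. Hence $L(B)^\dagger\mu=\widehat L(B)^\dagger\mu$ for every one-sided $\mu$, and $\norm{L(B)^\dagger\mu}\ge g\norm\mu$. The operators $L(B)L(B)^\dagger$ and $L(B)^\dagger L(B)$ have the same nonzero spectrum, so item 2 follows.

For item 3, the recurrence $B_-\psi_{k+1}=B_+\psi_k$ decouples over the stable and unstable spectral subspaces of $B$. On the stable subspace, $B_-^{-1}B_+$ exists and has spectral radius below one. Each initial value there gives exactly one solution, and it decays exponentially. On the unstable subspace, $B_+^{-1}B_-$ exists and has spectral radius below one. A bounded solution there satisfies $\psi_k=(B_+^{-1}B_-)^m\psi_{k+m}$ for all $m$, so it is zero.
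\end{proof}

Now take $B=H_s=H_s(A)$ from \eqref{eq:path}, with $0\le s\le1$. It is a convex combination of two contractions, so $\norm{H_s}\le1$ and $\norm{H_s-H_{s'}}\le2|s-s'|$. For real $t$, put $N=(1-s)A-\ii tI$. Then
\[
H_s-\ii tI=\begin{pmatrix}N&-sI\\-sI&-N^\dagger\end{pmatrix},\qquad
(H_s-\ii tI)^\dagger(H_s-\ii tI)=\begin{pmatrix}N^\dagger N+s^2I&0\\0&NN^\dagger+s^2I\end{pmatrix}.
\]
Minimizing over $t$ gives
\begin{equation}\label{eq:margin}
\omega_{H_s}^2=(1-s)^2\omega_A^2+s^2 .
\end{equation}
In particular, no eigenvalue of $H_s$ meets the imaginary axis for $s>0$. Since $n_-(H_1)=n$, continuity of the eigenvalues shows that $\ker L(H_s)$ has dimension $n$ whenever $\omega_{H_s}>0$.

The next proposition maps $\C^n$ onto this kernel with bounded distortion. Its second case is used only in Section~\ref{sec:unknown}.

\begin{proposition}[Transport of decaying trajectories]\label{prop:transport}
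Let $\nu>0$. Suppose that either $s_0=0$ and $\nu\le\omega_A$, or $s_0=\nu<1$ and $\omega_A$ is arbitrary. There is a linear bijection $G:\C^n\to\ker L(H_{s_0})$ with
\[
\tfrac12I\preceq G^\dagger G\preceq I .
\]
It is implemented by a sign circuit $C$ of weight $O(1/\nu)$ and step cost $O(1)$, in the following sense: the component of $C(\ket0\otimes v)$ in which all flag qubits are zero is $Gv$.
\end{proposition}

\begin{proof}
At $s=1$ we have $(H_1)_-=\ket+\bra+\otimes I$ and $(H_1)_+=\ket-\bra-\otimes I$. These projectors have orthogonal ranges, so both sides of the recurrence must vanish. Thus $\ker L(H_1)$ is the range of the known isometry
\[
V:v\longmapsto(\ket+\otimes v,\,0,\,0,\dots).
\]
Put $M=4000$ and
\[
u_j=\nu(1+j/M)^2,\qquad s_j=\min\{1,\ s_0-\nu+u_j\}.
\]
Let $J$ be the first index with $s_J=1$, and write $L_j=L(H_{s_j})$ and $\Pi_j=\Pi(H_{s_j})$. Define
\[
G=\Pi_0\Pi_1\cdots\Pi_{J-1}V .
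\]

We claim that
\begin{equation}\label{eq:gap}
\omega_{H_{s_j}}/\sqrt5\ge u_j/7\qquad(0\le j<J).
\end{equation}
If $s_0=\nu$, then \eqref{eq:margin} gives $\omega_{H_{s_j}}\ge s_j=u_j$. If $s_0=0$, it gives
\[
\omega_{H_{s_j}}\ge\frac{(1-s_j)\nu+s_j}{\sqrt2}\ge\frac{\max\{s_j,\nu\}}{\sqrt2}\ge\frac{s_j+\nu}{\sqrt8}=\frac{u_j}{\sqrt8}.
\]
Since $\sqrt{40}<7$, the claim holds in both cases.

By \eqref{eq:L}, $\norm{L_j-L_{j+1}}\le2(u_{j+1}-u_j)\le6u_j/(M+j)$. For $\psi\in\ker L_{j+1}$, Lemma~\ref{lem:half} and \eqref{eq:gap} therefore yield
\[
\norm{(I-\Pi_j)\psi}\le\frac7{u_j}\norm{(L_j-L_{j+1})\psi}\le\frac{42}{M+j}\norm\psi .
\]
Applying Pythagoras' theorem at each projection, we obtain, for unit $v$,
\[
\norm{Gv}^2\ge\prod_{j<J}\left(1-\frac{42^2}{(M+j)^2}\right)\ge1-\frac{42^2}{M-1}>\frac12 .
\]
So $G$ is an injective contraction. It is onto because $\ker L_0$ has dimension $n$.

It remains to implement the projectors. The one-sided shift is encoded by the unitary
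\[
\begin{pmatrix}S&0\\\ket0\bra0&S^\dagger\end{pmatrix}.
\]
By \eqref{eq:L}, we can then encode $L_j/2$ with $O(1)$ queries, and hence also $\Lambda_j/2$, where
\[
\Lambda_j=\begin{pmatrix}0&L_j^\dagger\\L_j&0\end{pmatrix}.
\]
By Lemma~\ref{lem:half}, the kernel of $\Lambda_j$ is $\ker L_j\oplus0$, and the rest of its spectrum has modulus at least $u_j/7$. For $j<J$ we have $u_j\le2$, so the operators
\[
K_j^\pm=\tfrac13\bigl(\Lambda_j\pm\tfrac{u_j}{14}I\bigr)
\]
are encoded with $O(1)$ queries. They satisfy $|K_j^\pm|\succeq(u_j/42)I$ and
\[
\tfrac12\bigl(I-\sign(K_j^+)\sign(K_j^-)\bigr)=\Pi_j\oplus0 .
\]
Thus two controlled sign gates and fresh flag qubits encode $\Pi_j$. The total weight is
\[
\sum_{j<J}\frac{84}{u_j}\le\frac{84}\nu\sum_{j\ge0}(1+j/M)^{-2}\le\frac{84(M+1)}\nu .\qedhere
\]
\end{proof}

\begin{theorem}[Reduction to a gapped Hermitian matrix]\label{thm:reduction}
Let $U_A$ encode $A\in\C^{n\times n}$, and let $0<\nu\le\omega_A$ be known. There is a circuit with $O(1/\nu)$ queries that encodes a Hermitian matrix $F\in\C^{n\times n}$ satisfying
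\[
|F|\succeq\tfrac14I\qquad\text{and}\qquad n_+(F)=n_+(A).
\]
\end{theorem}

\begin{proof}
Take $G$ and $C$ from Proposition~\ref{prop:transport} with $s_0=0$. Since $H_0=A\oplus(-A^\dagger)$,
\[
\ker L(H_0)=\ker L(A)\oplus\ker L(-A^\dagger).
\]
By Lemma~\ref{lem:half}, the summands have dimensions $n_-(A)$ and $n_+(A)$. Let $Z$ act as $-1$ on the first block of \eqref{eq:path} and as $+1$ on the second. It restricts to a Hermitian unitary on $\ker L(H_0)$ with exactly $n_+(A)$ positive eigenvalues.

Put $F_0=G^\dagger ZG$. Since $G$ is a bijection onto that kernel, Sylvester's law of inertia gives $n_+(F_0)=n_+(A)$. Moreover, $\norm{F_0^{-1}}\le\norm{G^{-1}}^2\le2$.

To encode $F_0$, apply $C$, then a query-free encoding of $\ket0\bra0_{\mathrm{flags}}\otimes Z$, and then $C^\dagger$. All registers other than $\C^n$ count as ancillas. This sign circuit has weight $O(1/\nu)$ and step cost $O(1)$. Lemma~\ref{lem:sign} with $\epsilon=1/4$ turns it into a circuit with $O(1/\nu)$ queries that encodes a matrix $F_1$ with $\norm{F_1-F_0}\le1/4$.

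Let $F=(F_1+F_1^\dagger)/2$. Then $\norm{F-F_0}\le1/4$, while $|F_0|\succeq I/2$. Weyl's inequality gives both assertions.
\end{proof}

\begin{theorem}\label{thm:main}
Let $U_A$ encode an arbitrary $A\in\C^{n\times n}$, let $0<\nu\le\omega_A$ be known, and let $0<\delta\le1/3$. One can decide whether $A$ is Hurwitz, with failure probability at most $\delta$, using
\[
O\left(\frac{\sqrt{n\log(1/\delta)}+\log(1/\delta)}{\nu}\right)
\]
queries. This is optimal up to an absolute constant when $\nu\le1/2$. For $\delta=1/3$, the worst-case complexity is $\Theta(\sqrt n/\nu)$ for every $\nu\in(0,1]$.
\end{theorem}

\begin{proof}
Use the circuit of Theorem~\ref{thm:reduction} as the oracle in item 1 of Theorem~\ref{thm:herm}. The lower bounds are Theorem~\ref{thm:lower} and \cite[Theorem~1]{FSKL}.
\end{proof}

\section{Parameter dependence and extensions}\label{sec:ext}

\subsection{Dependence on the number of unstable eigenvalues}

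The reduction preserves $n_+(A)$ exactly, so it also answers counting questions.

\begin{theorem}\label{thm:count}
Let $0\le k<l\le n$ be integers and let $0<\nu\le1/2$. Under the promise $\omega_A\ge\nu$, distinguishing $n_+(A)\le k$ from $n_+(A)\ge l$ with failure probability at most $1/3$ has query complexity
\[
\Theta\left(\frac{\sqrt{l(n-k)}}{(l-k)\,\nu}\right).
\]
\end{theorem}

\begin{proof}
The upper bound combines Theorem~\ref{thm:reduction} with item 2 of Theorem~\ref{thm:herm}.

Conversely, Lemma~\ref{lem:poly} turns a $Q$-query algorithm into a polynomial of degree $O(Q\nu)$. It takes values in $[-0.01,1.01]$ on $\{0,1\}^n$, is at most $0.35$ at weight $k$, and is at least $0.65$ at weight $l$. Nayak and Wu \cite{NW} proved that such a polynomial has degree
\[
\Omega\left(\sqrt{\frac n{l-k}}+\frac{\sqrt{m(n-m)}}{l-k}\right),
\]
where $m$ is whichever of $k,l$ is farther from $n/2$. For either value of $m$ we have $l(n-k)\le m(n-m)+(l-k)n$, which gives the claim.
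\end{proof}

For example, a Hurwitz matrix can be distinguished from one with a fixed positive fraction of unstable eigenvalues in $O(1/\nu)$ queries, whatever the dimension.

\subsection{Dependence on the supplied margin}\label{sec:unknown}

The promise $\nu\le\omega_A$ can itself be checked, up to a constant factor, with $O(\sqrt n/\nu)$ queries. A small margin produces small singular values of $\widehat L(H_\nu)$ at some unknown frequency. The next proposition shows that the $n$-dimensional space of decaying trajectories detects them, so no search over frequencies is needed.

Given $\nu$, let $E(B)$ be the spectral projector of $\widehat L(B)^\dagger\widehat L(B)$ for the interval $[0,16\nu^2]$, and put $\tau(B)=\norm{E(B)\Pi(B)}_F^2$.

\begin{proposition}[See the proof in Appendix~\ref{app:overlap}]\label{prop:overlap}
If $\norm A\le1$, $0<\nu\le1/4$ and $\omega_A\le\nu$, then
\[
\max\{\tau(H_\nu(A)),\ \tau(H_\nu(-A))\}\ge1/120 .
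\]
\end{proposition}

\begin{theorem}\label{thm:margin}
Let $U_A$ encode an arbitrary $A\in\C^{n\times n}$, and let $0<\nu\le1/24$. One can distinguish $\omega_A\le\nu$ from $\omega_A\ge24\nu$, with failure probability at most $1/3$, using $O(\sqrt n/\nu)$ queries.
\end{theorem}

\begin{proof}
We interleave amplitude amplification with increasingly accurate tests, following H{\o}yer, Mosca and de Wolf \cite{HMW}. Put $B=H_\nu(A)$. Proposition~\ref{prop:transport} with $s_0=\nu$ prepares $\psi=(G\otimes I)\ket\phi$ as a flagged component, where $\ket\phi$ is maximally entangled. We extend that circuit by the identity on negative counter values. Since $GG^\dagger\succeq\Pi(B)/2$,
\[
\norm{(E(B)\otimes I)\psi}^2\ge\tau(B)/(2n).
\]

Let $\epsilon_k=2^{-k-3}$ for $k\ge0$. Singular value transformation \cite[Lemma~29 and Corollary~18]{GSLW} encodes, with $O((k+1)/\nu)$ queries, a function $f_k$ of $\widehat L(B)^\dagger\widehat L(B)$ with the following values. It lies in $[1-\epsilon_k,1]$ at singular values of $\widehat L(B)$ up to $4\nu$, and in $[0,\epsilon_k]$ at singular values of at least $8\nu$.

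Let $\mathcal A_0$ prepare $\psi$ and apply $f_0$. Let $\mathcal A_k$ perform one round of amplitude amplification on $\mathcal A_{k-1}$ and then apply $f_k$ with fresh flags. A run \emph{accepts} if all its flags are zero. Write $a_k$ for the norm of the accepting component of $\mathcal A_k$. That component equals
\[
\Bigl(\prod_{i<k}(3-4a_i^2)\Bigr)f_k\cdots f_0\psi .
\]
Let $k_0$ be the least integer with $3^{k_0}\ge31\sqrt n$. Run each of $\mathcal A_0,\dots,\mathcal A_{k_0-1}$ once, and do the same with $-A$ in place of $A$.

Suppose that $\omega_A\ge24\nu$. By \eqref{eq:margin} and Lemma~\ref{lem:half}, all singular values of $\widehat L(B)$ exceed $8\nu$, so $a_k\le\epsilon_k$. The same holds for $-A$. Some run accepts with probability at most $2\sum_k\epsilon_k^2=1/24$.

Suppose that $\omega_A\le\nu$. By Proposition~\ref{prop:overlap}, we may assume that $\tau(B)\ge1/120$, replacing $A$ by $-A$ if necessary. If $\sum_{i<k_0}a_i^2\le1/4$, then $\prod_{i<k_0}(3-4a_i^2)\ge\frac23\,3^{k_0}$. Since $\prod_k(1-\epsilon_k)\ge3/4$, this would give
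\[
a_{k_0}\ge\tfrac23\,3^{k_0}\cdot\tfrac34\cdot(240n)^{-1/2}>1,
\]
which is impossible. So some run accepts with probability at least $1-e^{-1/4}>1/5$.

The circuit $\mathcal A_k$ contains $3^k$ preparations and $3^{k-i}$ uses of $f_i$, counting adjoints. Insert a trivial gate $\sign(I)$, of gap one, after each query inside a filter. The whole procedure is then a sign circuit of step cost $O(1)$ and weight $O(3^{k_0}/\nu)=O(\sqrt n/\nu)$. Apply Lemma~\ref{lem:sign} with $\epsilon=1/100$. The two acceptance probabilities remain separated by a constant, and a constant number of repetitions distinguishes them.
\end{proof}

\begin{corollary}\label{cor:unknown}
Let $U_A$ encode $A\in\C^{n\times n}$.
\begin{enumerate}
\item Given $\nu\in(0,1]$, one can distinguish Hurwitz matrices with $\omega_A\ge\nu$ from all non-Hurwitz matrices, with failure probability at most $1/3$, using $O(\sqrt n/\nu)$ queries.
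\item There is an algorithm that receives no margin and has the following guarantee whenever $\omega_A>0$. With probability at least $2/3$, it halts within $O(\sqrt n\,\omega_A^{-1}\log\log(1/\omega_A))$ queries and correctly decides whether $A$ is Hurwitz.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, run the algorithms of Theorems~\ref{thm:margin} and~\ref{thm:main}, both with parameter $\nu/24$ and error $1/6$. Accept if they report a large margin and a Hurwitz matrix. A Hurwitz matrix with $\omega_A\ge\nu$ passes both. A non-Hurwitz matrix is rejected by the first if $\omega_A\le\nu/24$, and by the second otherwise.

For item 2, run the margin test with $\nu_k=2^{-k}/24$ for $k=1,2,\dots$, reducing its error to $1/(10k^2)$ by majority vote. At the first report of a large margin, apply Theorem~\ref{thm:main} with $\nu_k$ and $\delta=1/10$. No call errs with probability at least $1-\pi^2/60-1/10>2/3$. In that event, $\nu_k<\omega_A$ when the search stops, and it stops no later than the first $k$ with $2^{-k}\le\omega_A$. Stage $k$ costs $O(\sqrt n\,2^k\log(k+1))$ queries, and summing over the stages gives the bound.
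\end{proof}

\section{Conclusions and future work}\label{sec:concl}

With an exact normalized block-encoding and a known margin $\nu$, Hurwitz testing has bounded-error query complexity $\Theta(\sqrt n/\nu)$ for general matrices. For $\nu\le1/2$, the dependence on the error probability and on counting thresholds is also tight. These upper bounds all follow from one reduction, which replaces $A$ by a well-conditioned Hermitian matrix of the same inertia at a cost of $O(1/\nu)$ queries.

We have not determined whether the double logarithm in Corollary~\ref{cor:unknown} is necessary. Theorem~\ref{thm:margin} locates $\omega_A$ only within a constant factor, and it would be useful to know the optimal cost of a finer estimate. A gate-level analysis with practical constants also remains to be done.

\begin{thebibliography}{99}\small

\bibitem{FSKL} M.~Fitzsimmons, M.~Serry, M.~Kumari and J.~Liu, Quantum query complexity of Hurwitz stability testing, arXiv:2610.41180 (2026).

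\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard, Stability radii of linear systems, \emph{Systems Control Lett.} 7, 1--10 (1986).

\bibitem{ZZHY} X.-M.~Zhang, Y.~Zhang, W.~He and X.~Yuan, Exponential quantum advantages for practical non-Hermitian eigenproblems, \emph{Phys. Rev. Lett.} 135, 140601 (2025).

\bibitem{LS} H.~Lin and Y.~Shang, Quantum eigensolver for non-normal matrices via ground state energy estimation, arXiv:2502.18119.

\bibitem{DS} A.~M.~Dalzell and Y.~Su, Quantum oblique eigenprojection, arXiv:2609.40254 (2026).

\bibitem{JW} S.~Jeffery and F.~Witteveen, Optimal quantum algorithm for ground-state energy estimation with a guiding state, arXiv:2608.24494 (2026).

\bibitem{SdW} R.~D.~Somma and R.~de Wolf, Optimal lower bound for ground-state energy estimation with a guiding state, arXiv:2608.24493 (2026).

\bibitem{MdW} N.~S.~Mande and R.~de Wolf, Tight bounds for quantum phase estimation and related problems, \emph{Quantum} 10, 2140 (2026).

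\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de Wolf and C.~Zalka, Bounds for small-error and zero-error quantum algorithms, \emph{Proc. FOCS}, 358--368 (1999).

\bibitem{BJY} A.~Belovs, S.~Jeffery and D.~Yolcu, Taming quantum time complexity, \emph{Quantum} 8, 1444 (2024).

\bibitem{BJ} A.~Belovs and S.~Jeffery, Space-efficient quantum error reduction without log factors, arXiv:2502.09249.

\bibitem{CGWZ} B.~Chen, M.~Gao, X.~Wang and S.~Zhou, Time-dependent Hamiltonian simulation with optimal query complexity, arXiv:2608.06094 (2026).

\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed., Springer (2006).

\bibitem{AGU} Y.~Ashida, Z.~Gong and M.~Ueda, Non-Hermitian physics, \emph{Adv. Phys.} 69, 249--435 (2020).

\bibitem{Byers} R.~Byers, A bisection method for measuring the distance of a stable matrix to the unstable matrices, \emph{SIAM J. Sci. Stat. Comput.} 9, 875--881 (1988).

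\bibitem{OS} A.~Ostrowski and H.~Schneider, Some theorems on the inertia of general matrices, \emph{J. Math. Anal. Appl.} 4, 72--84 (1962).

\bibitem{ATS} D.~Aharonov and A.~Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, \emph{Proc. STOC}, 20--29 (2003).

\bibitem{BKS} S.~Boixo, E.~Knill and R.~D.~Somma, Eigenpath traversal by phase randomization, \emph{Quantum Inf. Comput.} 9, 833--855 (2009).

\bibitem{LT} L.~Lin and Y.~Tong, Optimal polynomial based quantum eigenstate filtering with application to solving quantum linear systems, \emph{Quantum} 4, 361 (2020).

\bibitem{AL} D.~An and L.~Lin, Quantum linear system solver based on time-optimal adiabatic quantum computing and quantum approximate optimization algorithm, \emph{ACM Trans. Quantum Comput.} 3(2) (2022).

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe, Quantum singular value transformation and beyond, \emph{Proc. STOC}, 193--204 (2019). Numbering follows arXiv:1806.01838.

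\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp, Quantum amplitude amplification and estimation, \emph{Contemp. Math.} 305, 53--74 (2002).

\bibitem{NW} A.~Nayak and F.~Wu, The quantum query complexity of approximating the median and related statistics, \emph{Proc. STOC}, 384--393 (1999).

\bibitem{HMW} P.~H{\o}yer, M.~Mosca and R.~de Wolf, Quantum search on bounded-error inputs, \emph{Proc. ICALP}, 291--299 (2003).

\bibitem{Spijker} M.~N.~Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, \emph{BIT} 31, 551--555 (1991).

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

We lay the circuit along a line and attach a half-line walk, of the kind used in \cite{BJ}, at each sign gate. The transfer function of the resulting walk equals $C$ at $z=1$. A suitably shaped input extracts this value.

\subsection{The walk}

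Give all encodings a common ancilla register. Let $\iota\xi=\ket0\otimes\xi$, $P=\iota\iota^\dagger$ and $Q=2P-I$. We may assume that $K_t$ is encoded by a Hermitian unitary $R_t$. Indeed, if $U$ encodes $K_t$, then so does $\ket0\bra1\otimes U+\ket1\bra0\otimes U^\dagger$ after conjugation by a Hadamard gate on the new ancilla qubit.

Add a position register $(t,j)\in\Z\times\N_0$. One step $W$ consists of two unitary operations.
\begin{enumerate}
\item The vector at $(t,0)$ moves to $(t+1,0)$, and $V_t$ is applied to it if $0\le t\le m$. At $(t,j)$ with $1\le t\le m$ and $j\ge1$, we apply $R_{t,j}$, defined as $R_t$ for odd $j$ and $-QR_tQ$ for even $j$.
\item For $1\le t\le m$ and $j\ge0$, positions $(t,j)$ and $(t,j+1)$ exchange their components in $\ran P$ if $j$ is even, and their components in $\ker P$ if $j$ is odd.
\end{enumerate}
The circuits at different positions can share their controlled queries, so $W$ uses $O(q)$ queries.

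Start from $\psi_0=\ket{0,0}\otimes\iota\xi$. On the line $j=0$, the state stays in $\ran P$. Write the component of $W^k\psi_0$ at $(m+1,0)$ as $\iota T_k\xi$, and put $T(z)=\sum_kT_kz^k$. For $|z|<1$, the vector $\Psi=\sum_kz^kW^k\psi_0$ is the unique square-summable solution of
\begin{equation}\label{eq:resolvent}
\Psi=\psi_0+zW\Psi .
\end{equation}
Let $\Psi'$ be its part with $0\le t\le m$. Its component at $(0,0)$ is $\psi_0$, and
\[
zW\Psi'=\Psi'-\psi_0+\ket{m+1,0}\otimes\iota T(z)\xi .
\]
Taking norms gives $|z|^2\norm{\Psi'}^2=\norm{\Psi'}^2-\norm\xi^2+\norm{T(z)\xi}^2$. Hence $\norm{T(z)}\le1$ on the open unit disc.

\subsection{The transfer function}

Fix $t$ and omit it from the notation. Put $c=(I-K^2)^{1/2}$, and let $(I-P)R\iota=\iota'c$ be the polar decomposition, with $\iota'=0$ on $\ker c$. Then $\ran\iota'\subseteq\ker P$, and
\[
R\iota=\iota K+\iota'c,\qquad R\iota'=\iota c-\iota'K .
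\]
The second identity follows on $\overline{\ran c}$ by applying $R$ to the first, and both of its sides vanish on $\ker c$. Let $\iota_j=\iota$ for odd $j$ and $\iota_j=\iota'$ for even $j$. For every $j\ge1$,
\[
R_j\iota_j=\iota_jK+\iota_{j+1}c,\qquad R_j\iota_{j+1}=\iota_jc-\iota_{j+1}K .
\]

For real $z\in(0,1)$, put $w=(1-z^2)/(2z)$ and define two functions of $K$:
\begin{equation}\label{eq:r}
r=\sign(K)\Bigl((I+w^2K^{-2})^{1/2}-w|K|^{-1}\Bigr),\qquad\kappa=zc\,(I+zKr)^{-1}.
\end{equation}
Since $Kr\succeq0$, we have $\norm\kappa\le z<1$. The identity $Kr^2+2wr-K=0$ and the definition of $\kappa$ give
\[
r=z(K+cr\kappa),\qquad\kappa=z(c-Kr\kappa).
\]
For any vector $\zeta$, the sequence $\Psi_j=(\iota_j+\iota_{j+1}r\kappa)\kappa^{j-1}\zeta$, $j\ge1$, is therefore square-summable and satisfies
\[
zR_j\Psi_j=(\iota_jr+\iota_{j+1}\kappa)\kappa^{j-1}\zeta .
\]
The exchange sends the first term on the right to position $j-1$ and the second to position $j+1$. If position $0$ holds $\iota\zeta$ before the exchange, then afterwards it holds $\iota r\zeta$, and each position $j\ge1$ holds $\Psi_j$.

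Use this sequence on the half-line at $t$, with $\zeta_1=zV_0\xi$ and $\zeta_{t+1}=zV_tr_t\zeta_t$. Place $\iota\xi$ at $(0,0)$, $\iota r_t\zeta_t$ at $(t,0)$ for $1\le t\le m$, and $z^i\iota\zeta_{m+1}$ at $(m+1+i,0)$ for $i\ge0$. The result solves \eqref{eq:resolvent}. By uniqueness,
\begin{equation}\label{eq:T}
T(z)=z^{m+1}V_mr_mV_{m-1}\cdots r_1V_0\qquad(0<z<1).
\end{equation}

Let $\eta=\min_tg_t/4$. For complex $z$ with $|z-1|<\eta$, we have $|w|\le3\eta/2\le3g_t/8$. The binomial series extends $r_t$ in \eqref{eq:r} analytically to this disc, with
\[
\norm{r_t}\le1+\frac{|w|}{g_t}+\frac{|w|^2}{2g_t^2}\le1+\frac{2\eta}{g_t},
\]
and $r_t=\sign(K_t)$ at $z=1$. By \eqref{eq:T} and the identity theorem, $T$ extends analytically to
\[
\mathcal D=\{|z|<1\}\cup\{|z-1|<\eta\}.
\]
It satisfies $T(1)=C$. Since $m+1\le2\Sigma$, it also satisfies $\norm{T(z)}\le e^{4\eta\Sigma}$ on $\mathcal D$.

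\subsection{Extracting the value at $z=1$}

Let $e_b(x)=b^{-1}\sum_{i=0}^{b-1}x^i$. Take $b=\lceil5/\eta\rceil$, an integer $\ell\ge1$, and $N=2b\ell$. Write
\[
p(x)=e_b(x)^\ell e_{b\ell}(x)=\sum_{k<N}p_kx^k .
\]
The coefficients form a probability distribution with $p_k\le2/N$. Define $\overline C=\sum_kp_k(T_0+\dots+T_k)$. Cauchy's formula on a small circle about zero gives
\[
\overline C-C=\frac1{2\pi\ii}\oint\frac{T(z)-C}{1-z}\,p(1/z)\,\frac{dz}z .
\]
The integrand is analytic on $\mathcal D\setminus\{0\}$, so we let the contour approach $\partial\mathcal D$ from inside. On $\partial\mathcal D$ we have $1\le|z|\le5/4$ and $|z-1|\ge\eta$. Summing the geometric series shows that $|e_b(1/z)|$ and $|e_{b\ell}(1/z)|$ are both at most $\eta/(2|z-1|)\le1/2$ there. Therefore
\begin{equation}\label{eq:error}
\norm{\overline C-C}\le\frac{e^{4\eta\Sigma}\,2^{-\ell}}{2\pi}\int_{\partial\mathcal D}\frac{\eta\,|dz|}{|z-1|^2}=O\bigl(e^{4\eta\Sigma}2^{-\ell}\bigr).
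\end{equation}

To encode $\overline C$, prepare the position state $\beta^{-1}\sum_kp_k\ket{k-N,0}$, where $\beta^2=\sum_kp_k^2\le2/N$. Apply $W^N$, and undo a preparation of $N^{-1/2}\sum_{i=0}^{N-1}\ket{m+1+i,0}$. The $k$th input term reaches $(0,0)$ with $k$ steps remaining, so it contributes $T_{k-i}$ at $(m+1+i,0)$ for $0\le i\le k$. The circuit thus encodes $\overline C/(\beta\sqrt N)$. Since $\beta\sqrt N\le\sqrt2$ is known, one more ancilla qubit gives an encoding of $\overline C/2$.

One round of oblivious amplitude amplification, using this circuit or its adjoint three times, encodes
\[
\tfrac32\overline C-\tfrac12\overline C\,\overline C^\dagger\overline C .
\]
By \eqref{eq:error} and the unitarity of $C$, this operator is within $\epsilon^2/2$ of $C$ for some $\ell=O(\eta\Sigma+\log(1/\epsilon))$. The output of the resulting circuit $\widetilde C$ on $\ket0\otimes\xi$ then has an inner product with $\ket0\otimes C\xi$ whose real part is at least $1-\epsilon^2/2$. Their distance is at most $\epsilon$. The query count is $O(qN)=O(q\Sigma+q\log(1/\epsilon)/\eta)$, as claimed. \qed

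\section{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

We bound the variation of the resolvent norm by the weight that decaying trajectories place on small singular values. The estimate is in the spirit of classical bounds on the variation of a rational function in terms of its degree \cite{Spijker}.

Let $B=H_\nu(A)$ and $\widehat L=\widehat L(B)$. By \eqref{eq:margin}, $\nu\le\omega_B\le2\nu$. With $D$ as in \eqref{eq:symbol}, put
\[
Y(\theta)=D(\theta)^{-1}=\sum_{m\in\Z}Y_me^{-\ii m\theta},\qquad h(\theta)=\norm{Y(\theta)} .
\]
The function $Y$ is real analytic, so its coefficients decay exponentially and $h$ is Lipschitz. By \eqref{eq:symbol}, $h(\theta_0)\ge1/(2\nu)$ for some $\theta_0\in(-\pi,\pi)$, whereas $h(\pi)=1\le1/(4\nu)$. Hence there is an interval $\mathcal I\subseteq[\theta_0,\pi]$ on which $h\ge1/(4\nu)$ and for which $\int_{\mathcal I}|h'|\ge1/(4\nu)$.

Let $E(\theta)$ and $\widetilde E(\theta)$ be the spectral projectors of $D^\dagger D$ and $DD^\dagger$ for $[0,16\nu^2]$. Denote the corresponding operators on sequences by $E=E(B)$ and $\widetilde E$. At a point of $\mathcal I$ where $h$ is differentiable, choose unit vectors $a,b$ with $Yb=ha$ and $Y^\dagger a=hb$. Then $a\in\ran E(\theta)$ and $b\in\ran\widetilde E(\theta)$. The function $\Re(a^\dagger Y(\cdot)b)$ lies below $h$ and touches it at $\theta$, so $h'=\Re(a^\dagger Y'b)$. Consequently,
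\begin{equation}\label{eq:variation}
\frac1{4\nu}\le\int_{-\pi}^\pi\norm{E(\theta)Y'(\theta)\widetilde E(\theta)}\,d\theta .
\end{equation}

Let $P_+$ and $P_-$ restrict sequences to $k\ge0$ and $k<0$. Consider the Hankel operators
\[
\Gamma_+=P_+\widehat L^{-1}P_-,\qquad\Gamma_-=P_-\widehat L^{-1}P_+ .
\]
Both have norm at most $\sqrt5/\nu$, by Lemma~\ref{lem:half}. Let $\widehat S$ be the two-sided shift, and let $(\Phi\psi)_k=\psi_{-1-k}$. From $\widehat L=\widehat S\otimes B_--I\otimes B_+$ and $\Phi\widehat S\Phi=\widehat S^{-1}$ we obtain
\begin{equation}\label{eq:flip}
\Phi\widehat L\Phi=-\widehat S^{-1}\widehat L(-B),\qquad
\widehat L^\dagger=\Phi\widehat L(B^\dagger)\Phi=-\widehat S^{-1}\widehat L(-B^\dagger).
\end{equation}
For any matrix $B'$, if $\widehat L(B')\psi$ is supported on $k<0$, then $P_+\psi\in\ker L(B')$. The shift $\widehat S$ preserves that support condition, so \eqref{eq:flip} gives
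\begin{equation}\label{eq:ranges}
\begin{aligned}
\ran\Gamma_+&\subseteq\ker L(B),&\qquad\Phi\ran\Gamma_-&\subseteq\ker L(-B),\\
\Phi\ran\Gamma_+^\dagger&\subseteq\ker L(B^\dagger),&\ran\Gamma_-^\dagger&\subseteq\ker L(-B^\dagger).
\end{aligned}
\end{equation}
It also gives $E=E(B)=\Phi E(-B)\Phi$ and $\widetilde E=E(-B^\dagger)=\Phi E(B^\dagger)\Phi$.

By \eqref{eq:ranges} and Lemma~\ref{lem:half}, there are finite singular value decompositions $\Gamma_\pm=\sum_i\sigma_i^\pm x_i^\pm(y_i^\pm)^\dagger$ whose singular vectors decay exponentially. Each of the four families of singular vectors is orthonormal. Therefore
\begin{equation}\label{eq:four}
\sum_{\pm,i}\bigl(\norm{Ex_i^\pm}^2+\norm{\widetilde Ey_i^\pm}^2\bigr)\le\tau(B)+\tau(-B)+\tau(B^\dagger)+\tau(-B^\dagger).
\end{equation}

The $(k,j)$ block of $\widehat L^{-1}$ is $Y_{k-j}$. For $m>0$, exactly $m$ blocks of $\Gamma_+$ have $k-j=m$. For $m<0$, exactly $|m|$ blocks of $\Gamma_-$ do. Multiplying the blocks by $e^{-\ii(k-j)\theta}$ and summing gives
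\[
\ii Y'(\theta)=\sum_mmY_me^{-\ii m\theta}
=\sum_i\sigma_i^+\hat x_i^+(\theta)\hat y_i^+(\theta)^\dagger-\sum_i\sigma_i^-\hat x_i^-(\theta)\hat y_i^-(\theta)^\dagger .
\]
Insert this into \eqref{eq:variation}. Use $\sigma_i^\pm\le\sqrt5/\nu$, the inequality $\norm{xy^\dagger}\le(\norm x^2+\norm y^2)/2$, Parseval's identity and \eqref{eq:four}. The result is
\[
\frac1{4\nu}\le\frac{\sqrt5\,\pi}\nu\bigl(\tau(B)+\tau(-B)+\tau(B^\dagger)+\tau(-B^\dagger)\bigr).
\]
One of the four terms is thus at least $1/(16\sqrt5\,\pi)>1/120$.

Finally, $\tau$ is invariant under unitary similarity. Conjugation by $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ takes $B$ to $-B^\dagger$ and $-B$ to $B^\dagger$. Conjugation by $\diag(I,-I)$ takes $-B$ to $H_\nu(-A)$. Each of the four terms therefore equals $\tau(H_\nu(A))$ or $\tau(H_\nu(-A))$. \qed

\end{document}
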